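# Sequential Lagrange multiplier conditions in convex vector optimization with set-valued maps: a direct proof by separation

Claude

*Autonomous unpublished manuscript*

**Abstract** Sisarat, Wangkeeree and Tanaka characterized approximate weak Pareto optimal solutions of set-valued problems by sequential Lagrange multiplier conditions, with no constraint qualification. Their setting is finite-dimensional, the maps are cone-convex with proper lower semicontinuous marginal functions, and the nonempty values of the constraint map are all compact or all have least elements. This paper gives a short proof of their theorem under the same hypotheses. Each term of the multiplier sequence is read off from one hyperplane, which separates a product of three closed convex sets from a compact convex set. The proof uses no conjugate functions, sum rules or set containment theorems, and it gives explicit bounds on the residuals. The non-sequential rule, for an everywhere defined objective under the closed cone constraint qualification, follows by passing to a limit.

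**Keywords** Set-valued optimization · Sequential Lagrange multipliers · Approximate weak Pareto optimal solutions · Separation of convex sets

**Mathematics Subject Classification** 90C25 · 90C29 · 90C46

## 1 Introduction

A solution of a convex program need not have a Lagrange multiplier when constraint qualifications fail. Optimality can nevertheless be described by sequences of multipliers that satisfy the usual conditions in the limit. For scalar problems, such descriptions were obtained by Thibault [16], Jeyakumar, Lee and Dinh [8], and Boţ, Csetnek and Wanka [3]; see [1] for approximate solutions and [5,6] for the related calculus.

For vector problems with set-valued maps, approximate weak Pareto optimal solutions were introduced and scalarized by Rong and Wu [13]. Their sequential characterization is the main theorem of Sisarat, Wangkeeree and Tanaka [15, Theorem 2]. After scalarization, the proof in [15] imports four further results:

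- an identity for conjugates of sums of set-valued maps [9];
- the closure formula for the epigraph of the conjugate of a sum, which is applied twice;
- a dual description of the feasible set, taken from a study of set containment [14];
- the representation of the epigraph of a conjugate by approximate subdifferentials [7].

The perturbation method of [3] is another route to conditions of this type. It too works through conjugation, and its abstract condition must then be translated into conditions on the individual data.

The purpose of this paper is to prove [15, Theorem 2] from the separation theorem for convex sets alone. We give the objective, the set-valued constraint and the geometric constraint a variable each. Approximate optimality implies that the resulting product set misses a translate of the diagonal. If the diagonal is cut down to a ball of radius $l$, the two sets can be strictly separated. The components of the normal vector are the multiplier and the three approximate subgradients, and the size of the ball forces the sum of these subgradients to be $O(1/l)$. This step and an elementary closedness check replace all four results above. The scalarization is also proved in full.

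The ingredients are classical. Replacing an intersection by a product and a diagonal is the product space device of, e.g., Pierra [11]. Decoupling variables and localizing to a ball are familiar from proofs of fuzzy sum rules [2]. Subdifferential calculus is derived systematically from separation, under qualification conditions, by Mordukhovich and Nam [10]. The contribution here is the direct argument that combines these ideas. The characterizations themselves belong to [15].

The paper is organized as follows. Section 2 fixes the hypotheses and proves two elementary lemmas. Section 3 proves the sequential characterization. Section 4 deduces the multiplier rule under a constraint qualification, and Sect. 5 concludes.

## 2 Preliminaries

All spaces are Euclidean. The dual cone of a cone $S$ is $S^+:=\{\mu:\langle\mu,s\rangle\ge0\ \forall s\in S\}$. For a function $h:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$ we write $\operatorname{epi}h:=\{(x,t)\in\mathbb R^n\times\mathbb R:h(x)\le t\}$. If $h(\bar x)$ is finite and $\epsilon\ge0$, then
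$$\partial_\epsilon h(\bar x):=\{u: h(x)\ge h(\bar x)+\langle u,x-\bar x\rangle-\epsilon\ \ \forall x\in\mathbb R^n\}.$$
The $\epsilon$-normal set of $C$ at $\bar x\in C$ is $N_C^\epsilon(\bar x):=\{w:\langle w,x-\bar x\rangle\le\epsilon\ \forall x\in C\}$.

The only result of convex analysis that we quote for the main theorem is the following.

**Separation theorem** [12, Theorems 11.1 and 11.3, Corollary 11.4.2] *Let $Q$ and $L$ be disjoint nonempty convex subsets of a Euclidean space. Then there is $a\ne0$ with*
$$\sup_{q\in Q}\langle a,q\rangle\le\inf_{q\in L}\langle a,q\rangle .$$
*If one set is closed and the other is compact, then $a$ can be chosen so that the inequality is strict.*

Let $K\subseteq\mathbb R^p$ be a pointed closed convex cone with nonempty interior, $S\subseteq\mathbb R^m$ a nonempty closed convex cone, and $C\subseteq\mathbb R^n$ a nonempty closed convex set. Given $F:\mathbb R^n\rightrightarrows\mathbb R^p$ and $G:\mathbb R^n\rightrightarrows\mathbb R^m$, consider the problem
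$$\min{}_K\,F(x)\quad\text{subject to}\quad x\in A:=\{x\in C: G(x)\cap(-S)\neq\emptyset\}.\tag{P}$$
Let $\theta\in K$ and $F(A):=\bigcup_{x\in A}F(x)$. A pair $(\bar x,\bar y)$ with $\bar x\in A$ and $\bar y\in F(\bar x)$ is a *$\theta$-weak Pareto optimal solution* of (P) if
$$F(A)\cap(\bar y-\theta-\operatorname{int}K)=\emptyset .$$
For $\theta=0$ it is called a *weak Pareto optimal solution*.

For $\lambda\in K^+$ and $\mu\in S^+$, the *marginal functions* are
$$f_\lambda(x):=\inf_{y\in F(x)}\langle\lambda,y\rangle,\qquad g_\mu(x):=\inf_{z\in G(x)}\langle\mu,z\rangle,$$
with $\inf\emptyset=+\infty$. They are denoted by $\varphi_{\lambda\circ F}$ and $\varphi_{\mu\circ G}$ in [15]. Note that $g_\mu\le0$ on $A$.

Throughout, we impose the standing hypotheses of [15, Sect. 3].

**(H1)** $F$ is $K$-convex, that is,
$$tF(x_1)+(1-t)F(x_2)\subseteq F(tx_1+(1-t)x_2)+K$$
for all $x_1,x_2\in\mathbb R^n$ and $t\in[0,1]$. Likewise, $G$ is $S$-convex.

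**(H2)** The functions $f_\lambda$ and $g_\mu$ are proper and lower semicontinuous for all $\lambda\in K^+$ and $\mu\in S^+$.

**(A)** One of the following holds.

- **(A1)** Whenever $G(x)\ne\emptyset$, there is $z_x\in G(x)$ with $g_\mu(x)=\langle\mu,z_x\rangle$ for all $\mu\in S^+$.
- **(A2)** Every value $G(x)$ is compact.

We encode the constraint by the set
$$D:=\{(x,z)\in\mathbb R^n\times\mathbb R^m: z\in G(x)+S\},$$
so that $A=\{x\in C:(x,0)\in D\}$.

**Lemma 1** *The sets $\operatorname{epi}f_\lambda$, for $\lambda\in K^+$, and $D$ are closed and convex.*

*Proof* By (H1), $D$ is convex, and
$$f_\lambda(tx_1+(1-t)x_2)\le t\langle\lambda,y_1\rangle+(1-t)\langle\lambda,y_2\rangle$$
whenever $y_i\in F(x_i)$ and $t\in[0,1]$. Taking infima shows that $f_\lambda$ is convex. Its epigraph is closed by (H2).

Let $(x,z)\in\operatorname{cl}D$. The inequality $g_\mu(x')\le\langle\mu,z'\rangle$ holds for $(x',z')\in D$ and $\mu\in S^+$, so lower semicontinuity gives
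$$g_\mu(x)\le\langle\mu,z\rangle\qquad\forall\mu\in S^+.\tag{1}$$
In particular, $G(x)\neq\emptyset$. Put $B:=\{z_x\}$ under (A1) and $B:=G(x)$ under (A2). The set $B+S$ is closed because $B$ is compact. It is convex because it is a translate of $S$ or a section of $D$.

If $z\notin B+S$, strict separation gives $\mu$ with
$$\langle\mu,z\rangle<\inf_{b\in B,\ s\in S}\langle\mu,b+s\rangle .$$
Since the infimum is finite and $S$ is a cone, $\mu\in S^+$. The infimum then equals $g_\mu(x)$, contrary to (1). Hence $z\in B+S\subseteq G(x)+S$, and $D$ is closed. □

The next lemma is the scalarization of Rong and Wu [13, Theorem 2.1] in our setting, with its standard proof.

**Lemma 2** *Let $\theta\in K$, $\bar x\in A$ and $\bar y\in F(\bar x)$. Then $(\bar x,\bar y)$ is a $\theta$-weak Pareto optimal solution of* (P) *if and only if there is $\lambda\in K^+\setminus\{0\}$ with*
$$f_\lambda(x)\ge\langle\lambda,\bar y-\theta\rangle\qquad\forall x\in A.\tag{2}$$

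*Proof* The set $A$ is convex, and hence so is $F(A)+K$, by (H1). If $(\bar x,\bar y)$ is a solution, then $F(A)+K$ misses $\bar y-\theta-\operatorname{int}K$, because $K+\operatorname{int}K\subseteq\operatorname{int}K$. Separation gives $\lambda\ne0$ with
$$\langle\lambda,y+k\rangle\ge\langle\lambda,\bar y-\theta-e\rangle\qquad\forall y\in F(A),\ k\in K,\ e\in\operatorname{int}K.$$
Scaling $k$ shows that $\lambda\in K^+$. Taking $k=0$ and $e\to0$ gives (2).

Conversely, every $\lambda\in K^+\setminus\{0\}$ is positive on $\operatorname{int}K$. So (2) implies that no point of $F(A)$ lies in $\bar y-\theta-\operatorname{int}K$. □

## 3 Sequential multiplier conditions for $\theta$-weak Pareto solutions

We now prove [15, Theorem 2]. The assumption $A\cap\operatorname{dom}F\ne\emptyset$ made there is automatic once the pair $(\bar x,\bar y)$ is given.

**Theorem 1** *Assume* (H1), (H2) *and* (A). *Let $\theta\in K$, $\bar x\in A$ and $\bar y\in F(\bar x)$. Then $(\bar x,\bar y)$ is a $\theta$-weak Pareto optimal solution of* (P) *if and only if there exist $\lambda\in K^+\setminus\{0\}$ and, for $l=1,2,\dots$,*
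$$\mu_l\in S^+,\quad \epsilon_l,\eta_l,\zeta_l\ge0,\quad u_l\in\partial_{\epsilon_l}f_\lambda(\bar x),\quad v_l\in\partial_{\eta_l}g_{\mu_l}(\bar x),\quad w_l\in N_C^{\zeta_l}(\bar x)$$
*such that*
$$u_l+v_l+w_l\to0\tag{3}$$
*and*
$$\lim_{l\to\infty}\big(\epsilon_l+\eta_l+\zeta_l-g_{\mu_l}(\bar x)\big)+\langle\lambda,\bar y\rangle-f_\lambda(\bar x)=\langle\lambda,\theta\rangle.\tag{4}$$
*In that case the sequences can be chosen so that, for every $l$,*
$$\|u_l+v_l+w_l\|<\frac{\langle\lambda,\theta\rangle}{l}+\frac1{l^2},\tag{5}$$
$$\epsilon_l+\eta_l+\zeta_l-g_{\mu_l}(\bar x)+\langle\lambda,\bar y\rangle-f_\lambda(\bar x)=\langle\lambda,\theta\rangle+\frac1l.\tag{6}$$

*Proof* Let $(\bar x,\bar y)$ be a solution and take $\lambda$ from Lemma 2. It suffices to obtain (5) and (6) for each fixed $l$, so we drop the subscript $l$. Put $\alpha:=\langle\lambda,\bar y-\theta\rangle-1/l$ and
$$Q:=\operatorname{epi}f_\lambda\times D\times C,\qquad L:=\big\{\big((x,\alpha),(x,0),x\big):\|x-\bar x\|\le l\big\}.$$
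The set $Q$ is nonempty, closed and convex by Lemma 1, and $L$ is compact and convex. They are disjoint, since a common point would give $x\in A$ with $f_\lambda(x)\le\alpha$, contrary to (2).

Let $a=((u,-\tau),(v,-\mu),w)$ separate them strictly. The minimum of $\langle a,\cdot\rangle$ on $L$ is $\langle u+v+w,\bar x\rangle-l\|u+v+w\|-\tau\alpha$. Therefore
$$\langle u,x_1-\bar x\rangle+\langle v,x_2-\bar x\rangle+\langle w,x_3-\bar x\rangle+l\|u+v+w\|<\tau(t-\alpha)+\langle\mu,z\rangle\tag{7}$$
for all $(x_1,t)\in\operatorname{epi}f_\lambda$, $(x_2,z)\in D$ and $x_3\in C$.

Since $\bar x\in A$ and $\bar y\in F(\bar x)$, we may take $x_1=x_2=x_3=\bar x$, $t=\langle\lambda,\bar y\rangle$ and any $z\in S$. This yields
$$l\|u+v+w\|<\tau\big(\langle\lambda,\theta\rangle+1/l\big)+\langle\mu,z\rangle\qquad\forall z\in S.$$
Scaling $z$ shows that $\mu\in S^+$. Taking $z=0$ shows that $\tau>0$, since $\langle\lambda,\theta\rangle\ge0$. We divide $a$ by $\tau$, so that $\tau=1$. The case $z=0$ is then (5).

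Next, define
$$\begin{aligned}
\epsilon&:=\sup_{x\in\mathbb R^n}\{\langle u,x-\bar x\rangle-f_\lambda(x)+f_\lambda(\bar x)\},\\
\eta&:=\sup_{x\in\mathbb R^n}\{\langle v,x-\bar x\rangle-g_\mu(x)+g_\mu(\bar x)\},\\
\zeta&:=\sup_{x\in C}\,\langle w,x-\bar x\rangle .
\end{aligned}$$
The choice $x=\bar x$ shows that all three are nonnegative. In (7), the variables $(x_1,t)$, $(x_2,z)$ and $x_3$ range independently. Taking the supremum over each gives
$$\epsilon+\eta+\zeta\le f_\lambda(\bar x)+g_\mu(\bar x)-\alpha.\tag{8}$$
So $\epsilon,\eta,\zeta$ are finite, and by their definitions $u\in\partial_\epsilon f_\lambda(\bar x)$, $v\in\partial_\eta g_\mu(\bar x)$ and $w\in N_C^\zeta(\bar x)$. Increasing $\epsilon$ preserves the first inclusion, so we may arrange equality in (8). That equality is (6).

Conversely, suppose that (3) and (4) hold, and let $x\in A$. Adding the inequalities that $u_l$, $v_l$ and $w_l$ satisfy at $x$, and using $g_{\mu_l}(x)\le0$, we obtain
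$$f_\lambda(x)\ge f_\lambda(\bar x)+\langle u_l+v_l+w_l,x-\bar x\rangle-\big(\epsilon_l+\eta_l+\zeta_l-g_{\mu_l}(\bar x)\big).$$
The right-hand side tends to $\langle\lambda,\bar y-\theta\rangle$. Thus (2) holds, and Lemma 2 completes the proof. □

**Remark 1** Theorem 1 remains true if all hypotheses on $G$ are replaced by the single requirement that $D$ be closed and convex. Outside Lemma 1, they were used only to know that $g_\mu$ is proper for the multiplier $\mu$ constructed above, and this also follows from (7) and $g_\mu(\bar x)\le0$. The requirement is strictly weaker. For instance, it holds for $S=\{0\}\subset\mathbb R$ and $G(x)=[x,+\infty)$, where both (H2) and (A) fail.

Separating $Q$ from the whole translated diagonal would force $u+v+w=0$. The next example shows that multipliers with this property need not exist, which explains the ball in the definition of $L$.

**Example 1** Let $n=2$, $K=S=\mathbb R_+$, $C=\mathbb R\times\{0\}$ and $G\equiv\{0\}$. Let $F(x)=\{-\sqrt{x_1x_2}\}$ for $x=(x_1,x_2)\in\mathbb R^2_+$, and $F(x)=\emptyset$ otherwise. The hypotheses hold and $F(A)=\{0\}$, so $\bar x=(0,0)$, $\bar y=0$ is a weak Pareto optimal solution.

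For any multipliers and tolerances, the three inclusions give $v=0$ and $w\in\{0\}\times\mathbb R$. If $u+v+w=0$, then $u=(0,c)$ for some $c$. The subgradient inequality at $(x_1,1)$ reads $-\lambda\sqrt{x_1}\ge c-\epsilon$, which fails for large $x_1$ because $\lambda>0$.

On the other hand, take $\lambda=1$, $\mu_l=0$, $\epsilon_l=\eta_l=\zeta_l=0$ and
$$u_l=\Big(-\frac1{2l},-\frac l2\Big),\qquad v_l=0,\qquad w_l=\Big(0,\frac l2\Big).$$
The arithmetic–geometric mean inequality gives $u_l\in\partial_0f_1(\bar x)$, and (3) and (4) hold. □

For $\theta=0$ we recover [15, Corollary 1].

**Corollary 1** *Assume* (H1), (H2) *and* (A), *and let $\bar x\in A$ and $\bar y\in F(\bar x)$. Then $(\bar x,\bar y)$ is a weak Pareto optimal solution of* (P) *if and only if there exist $\lambda\in K^+\setminus\{0\}$ with $\langle\lambda,\bar y\rangle=f_\lambda(\bar x)$ and sequences $\mu_l\in S^+$, $\epsilon_l\ge0$, $u_l\in\partial_{\epsilon_l}f_\lambda(\bar x)$, $v_l\in\partial_{\epsilon_l}g_{\mu_l}(\bar x)$, $w_l\in N_C^{\epsilon_l}(\bar x)$ such that*
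$$u_l+v_l+w_l\to0,\qquad\epsilon_l\to0,\qquad g_{\mu_l}(\bar x)\to0.$$

*Proof* For $\theta=0$, equation (6) says that the five nonnegative numbers $\epsilon_l$, $\eta_l$, $\zeta_l$, $-g_{\mu_l}(\bar x)$ and $\langle\lambda,\bar y\rangle-f_\lambda(\bar x)$ sum to $1/l$. Each is therefore at most $1/l$. The last does not depend on $l$, so it is zero. Replacing all three tolerances by $1/l$ proves necessity. Sufficiency is Theorem 1 with $\eta_l=\zeta_l=\epsilon_l$. □

## 4 Multiplier conditions under a constraint qualification

The non-sequential rule [15, Theorem 3] follows from Theorem 1 by taking a limit. Conjugates appear here only because the constraint qualification is stated in terms of them. Write $h^*(v):=\sup_x\{\langle v,x\rangle-h(x)\}$, and let $\delta_C$ equal $0$ on $C$ and $+\infty$ elsewhere, so that $\partial_\zeta\delta_C(\bar x)=N_C^\zeta(\bar x)$. The *closed cone constraint qualification* of [15] requires the set
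$$M:=\bigcup_{\mu\in S^+}\operatorname{epi}g_\mu^*+\operatorname{epi}\delta_C^*$$
to be closed. If $h(\bar x)$ is finite and $\eta\in\mathbb R$, the definitions give (cf. [7])
$$\big(v,\langle v,\bar x\rangle+\eta-h(\bar x)\big)\in\operatorname{epi}h^*\iff\eta\ge0\ \text{ and }\ v\in\partial_\eta h(\bar x).\tag{9}$$

**Theorem 2** *In the setting of Theorem 1, suppose also that $F(x)\ne\emptyset$ for all $x\in\mathbb R^n$ and that $M$ is closed. Then $(\bar x,\bar y)$ is a $\theta$-weak Pareto optimal solution of* (P) *if and only if there exist $\lambda\in K^+\setminus\{0\}$, $\mu\in S^+$ and $\epsilon,\eta,\zeta\ge0$ such that*
$$0\in\partial_\epsilon f_\lambda(\bar x)+\partial_\eta g_\mu(\bar x)+N_C^\zeta(\bar x)$$
*and*
$$\epsilon+\eta+\zeta-g_\mu(\bar x)+\langle\lambda,\bar y\rangle-f_\lambda(\bar x)=\langle\lambda,\theta\rangle .$$

*Proof* Sufficiency is Theorem 1 with constant sequences. For necessity, take sequences satisfying (5) and (6). Then $0\le\epsilon_l\le\langle\lambda,\theta\rangle+1$. The convex function $f_\lambda$ is finite on $\mathbb R^n$, hence continuous, and
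$$\|u_l\|\le\max_{\|d\|\le1}f_\lambda(\bar x+d)-f_\lambda(\bar x)+\epsilon_l .$$
Along a subsequence, therefore, $\epsilon_l\to\epsilon\ge0$ and $u_l\to u\in\partial_\epsilon f_\lambda(\bar x)$.

By (9), the points
$$\big(v_l+w_l,\ \langle v_l+w_l,\bar x\rangle+\eta_l+\zeta_l-g_{\mu_l}(\bar x)\big)$$
lie in $M$. By (5) and (6), they converge along the subsequence to $(-u,-\langle u,\bar x\rangle+\rho)$, where
$$\rho:=\langle\lambda,\theta\rangle-\langle\lambda,\bar y\rangle+f_\lambda(\bar x)-\epsilon .$$
This limit belongs to $M$. Applying (9) to its two summands gives $\mu\in S^+$, $\eta,\zeta\ge0$, $v\in\partial_\eta g_\mu(\bar x)$ and $w\in N_C^\zeta(\bar x)$ with $v+w=-u$ and $\eta+\zeta-g_\mu(\bar x)=\rho$. These are the required conditions. □

## 5 Conclusions

We have proved the sequential characterization of [15], under its original hypotheses, from the finite-dimensional separation theorem. After scalarization, the single inequality (7) supplies the multiplier, the three approximate subgradients and the estimates (5) and (6). The argument also shows that the constraint map needs only a closed convex epigraph $D$. The rule for exact solutions, and the rule for everywhere defined objectives under the closed cone constraint qualification, are short consequences.

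## References

1. Bai, F., Wu, Z., Zhu, D.: Sequential Lagrange multiplier condition for $\epsilon$-optimal solution in convex programming. Optimization **57**, 669–680 (2008)
2. Borwein, J.M., Zhu, Q.J.: Techniques of Variational Analysis. Springer, New York (2005)
3. Boţ, R.I., Csetnek, E.R., Wanka, G.: Sequential optimality conditions in convex programming via perturbation approach. J. Convex Anal. **15**, 149–164 (2008)
4. Boţ, R.I.: Conjugate Duality in Convex Optimization. Springer, Berlin (2010). (Background on the conjugate calculus mentioned in Sect. 1.)
5. Gutiérrez, C., Huerga, L., Novo, V., Thibault, L.: Sequential $\varepsilon$-subdifferential calculus for scalar and vector mappings. Set-Valued Var. Anal. **25**, 383–403 (2017)
6. Hiriart-Urruty, J.-B., Phelps, R.R.: Subdifferential calculus using $\varepsilon$-subdifferentials. J. Funct. Anal. **118**, 154–166 (1993)
7. Jeyakumar, V.: Asymptotic dual conditions characterizing optimality for convex programs. J. Optim. Theory Appl. **93**, 153–165 (1997)
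8. Jeyakumar, V., Lee, G.M., Dinh, N.: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs. SIAM J. Optim. **14**, 534–547 (2003)
9. Lee, G.M., Tuan, L.A.: On $\epsilon$-optimality conditions for convex set-valued optimization problems. Taiwan. J. Math. **13**, 1787–1810 (2009)
10. Mordukhovich, B.S., Nam, N.M.: Geometric approach to subdifferential calculus. arXiv:1504.06004 (2015)
11. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
13. Rong, W.D., Wu, Y.N.: $\epsilon$-weak minimal solutions of vector optimization problems with set-valued maps. J. Optim. Theory Appl. **106**, 569–579 (2000)
14. Sisarat, N., Wangkeeree, R., Lee, G.M.: On set containment characterizations for sets described by set-valued maps with applications. J. Optim. Theory Appl. (2019). https://doi.org/10.1007/s10957-019-01605-9
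15. Sisarat, N., Wangkeeree, R., Tanaka, T.: Sequential characterizations of approximate solutions in convex vector optimization problems with set-valued maps. J. Glob. Optim. **77**, 273–287 (2020)
16. Thibault, L.: Sequential convex subdifferential calculus and sequential Lagrange multipliers. SIAM J. Control Optim. **35**, 1434–1444 (1997)
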